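# Two-Sided Consistency of k-Means for Mixing Sources with Thick Support

Claude

*Autonomous unpublished manuscript*

*Abstract*—**When a distribution has several optimal k-level quantizers, Pollard's consistency theorem survives only as an inclusion: every limit point of the empirically optimal quantizers is optimal. We prove the reverse inclusion, under the same second moment condition, for independent or suitably ρ-mixing training sequences from a distribution with thick support. Every distribution with a density has thick support. Under these assumptions the empirical quantizers also converge in distribution to a law whose support is the whole optimal set. That set is recovered almost surely, in Hausdorff distance, from the quantizers computed at sample sizes between $w_n$ and $n$, provided $w_n\to\infty$ and $\log(n/w_n)/\log\log n\to\infty$. The order $\log\log n$ is sharp when the optimum is not unique. Counterexamples show that mixing cannot be replaced by ergodicity and that thickness cannot be omitted.**

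## I. Introduction

The consistency theorem of Pollard [19], [20] says that the k-means centers of a stationary ergodic training sequence converge almost surely to the optimal centers for the source, provided the source has a finite second moment and its optimum is unique. Uniqueness is hard to verify, and it fails for sources as simple as the spherical normal distribution. This paper determines the limit points and the limit law of the empirical centers without assuming it, for a large class of sources.

A *codebook* is a nonempty set $A\subset\mathbb R^d$ with at most $k$ points. Distance between codebooks is Hausdorff distance. Fix $r>1$, and define the distortion of $A$ for a distribution $P$ by
$$W(A;P)=P\min_{a\in A}|x-a|^r,$$
where $Pf$ stands for $\int f\,dP$. The k-means problem is the case $r=2$; other powers cost no extra work. We assume throughout that
$$P|x|^{\max(r,\,2r-2)}<\infty. \tag{1}$$
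For $r=2$ this is Pollard's condition.

Write $S$ for the support of $P$, and $M$ for the set of codebooks that minimize $W(\cdot;P)$. Let $\{\xi_i\}$ be a stationary sequence with marginal $P$, let $P_n$ be the empirical measure of $\xi_1,\dots,\xi_n$, and let $A_n$ be any measurable choice of a minimizer of $W(\cdot;P_n)$.

Suppose $S$ has at least $k$ points. Then $M$ is nonempty and compact, each of its members has exactly $k$ points, and for every ergodic sequence
$$\operatorname{dist}(A_n,M)\to0\quad\text{almost surely}. \tag{2}$$
For $r=2$ see [20, Section V]. For general $r$ see [12, Section 4]; the convergence of $P_n$ to $P$ in the Wasserstein metric of order $r$, needed there, follows from the ergodic theorem. If $M$ has one member, (2) is the consistency theorem. Otherwise (2) does not say which members of $M$ are ever approached.

Two hypotheses will settle that question. The first limits dependence. Let $\rho(n)$ be the supremum of the correlation between a square-integrable function of $\{\xi_i:i\le0\}$ and one of $\{\xi_i:i\ge n\}$. We require
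$$\rho(1)<1,\qquad \sum_n n\rho(n)<\infty. \tag{3}$$
Such sequences are ergodic. They include independent sequences. They also include instantaneous functions of a stationary Markov chain with $\rho(1)<1$, since $\rho(n)\le\rho(1)^n$ for such a chain.

The second hypothesis concerns only the set $S$. Call $x\in S$ *surrounded* if it is not isolated and
$$\limsup_{y\to x,\ y\in S\setminus\{x\}}\frac{e\cdot(y-x)}{|y-x|}>0\qquad\text{for every unit vector }e.$$
Call $S$ *thick* if its surrounded points are dense in it. This holds if $P$ has a density, or if $S$ is the closure of an open set, or if $d=1$ and $S$ has no isolated points (6 Lemma).

**1 Two-Sided Consistency Theorem:** *Suppose that (1) and (3) hold and that $S$ is thick.*

*a) Almost surely, the set of limit points of $\{A_n\}$ equals $M$.*

*b) There is a probability measure $\nu$ with support exactly $M$, not depending on the choice of minimizers, such that $A_n$ converges in distribution to $\nu$ and, almost surely,*
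$$\frac1{\log N}\sum_{n\le N}\frac1n\,\delta_{A_n}\to\nu\quad\text{weakly}. \tag{4}$$

*c) For each open set $V$ of codebooks that meets $M$ there are constants $c,C>0$ for which the following hold almost surely. For all large $n$, the interval $[n/(\log n)^C,\,n]$ contains an $m$ with $A_m\in V$. For infinitely many $n$, every integer $m$ in $[n/(\log n)^c,\,n]$ has $A_m\in V$.*

*d) Let $w_n\le n$ and $w_n\to\infty$. If $\log(n/w_n)/\log\log n\to\infty$, then $\{A_m:w_n\le m\le n\}$ converges to $M$ in Hausdorff distance, almost surely. If this ratio tends to zero and $M$ has more than one member, then almost surely the convergence fails.*

The set $M$ may be infinite. No symmetry, margin condition or nonsingular second derivative is assumed. The two added hypotheses are superfluous when the optimum is unique, but in general part a) is false if (3) is weakened to ergodicity or if thickness is dropped.

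The strongest consistency statements known to us for nonunique optima are one-sided, like (2). Jaffe [14] proves them for a wide range of metric spaces and adaptive procedures. For Fréchet means, Evans and Jaffe [11] obtain two-sided convergence when the optimum is unique up to a natural equivalence. Schötz [23] and Blanchard and Jaffe [3] obtain it by enlarging the set of minimizers to a set of near-minimizers, whereas the theorem above concerns exact minimizers. The separate question of relaxing the moment condition is studied in [4].

It is also known that ties can make k-means unstable. This was shown under symmetry by Ben-David, von Luxburg and Pál [1], and for finite supports by Ben-David, Pál and Simon [2]; see also [21]. Instability does not imply that *every* optimum is approached. The Gaussian process that will define $\nu$ is familiar from limit theorems for the minimum *value*; see Shapiro [25], Eltzner [8] for finitely many minimizers, and Cárcamo, Cuevas and Rodríguez [7] for k-means. What is new here is that no optimum is missed, together with the time scale on which each is visited.

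Section II isolates the obstacle in a simple case. Section III turns it into a question about extreme points, answers that question, and deduces the theorem. Section IV gives the counterexamples, and Section V contains the remaining proofs. As in [20], only global minima are treated.

## II. Consistency in the Presence of Ties

Assume from now on that $S$ has at least $k$ points; a thick support is infinite. Fix a closed cube whose interior contains every member of $M$, and let $\mathcal K$ be the compact space of codebooks in that cube. Put
$$\ell_A(x)=\min_{a\in A}|x-a|^r-|x|^r .$$
For $A,B\in\mathcal K$,
$$|\ell_A(x)|\le L(x),\qquad|\ell_A(x)-\ell_B(x)|\le L(x)\operatorname{dist}(A,B), \tag{5}$$
where $L(x)$ is a constant multiple of $(1+|x|)^{r-1}$. By (1), $PL^2<\infty$. Subtracting $|x|^r$ is a standard device (see [4]); it is the reason that k-means will need no fourth moment.

Define random elements of $C(\mathcal K)$, with its supremum norm, by
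$$X_i(A)=\ell_A(\xi_i)-P\ell_A,\qquad T_n=X_1+\dots+X_n,\qquad Z_n=n^{-1/2}T_n .$$
If $A\in M$ and $B\in\mathcal K$, then
$$n\,[W(B;P_n)-W(A;P_n)]\ \ge\ T_n(B)-T_n(A), \tag{6}$$
with equality when $B\in M$. Write $M_\eta=\{B\in\mathcal K:\operatorname{dist}(B,M)\le\eta\}$. By (2), for each $\eta>0$ the codebook $A_n$ eventually lies in $M_\eta$, almost surely.

Consider first independent sampling with just two optima, $A$ and $B$, whose loss functions differ on $S$. Then $Z_n(B)-Z_n(A)$ has a nondegenerate centered normal limit, so the sample prefers each codebook with probability tending to $1/2$. With three optima, pairwise comparisons are no longer enough.

**2 Example:** Take $r=k=2$, $d=1$ and $b=3+2\sqrt2$. Let $P$ put mass $1/(b+1)$ at each of $\pm b$ and divide the rest equally between $\pm1$. The three ways of cutting the four points into two intervals give the following codebooks and squared errors.

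| Codebook | $-b$ | $-1$ | $1$ | $b$ |
|---|---|---|---|---|
| $B=\{-b,1\}$ | $0$ | $4$ | $0$ | $12+8\sqrt2$ |
| $A=\{\pm(1+\sqrt2)\}$ | $6+4\sqrt2$ | $2$ | $2$ | $6+4\sqrt2$ |
| $B'=\{-1,b\}$ | $12+8\sqrt2$ | $0$ | $4$ | $0$ |

The middle row is the average of the other two. By symmetry, then, all three codebooks are optimal. But on no sample is $A$ strictly better than both of its competitors. □

To prove 1 Theorem we must show that averaging of this kind is the only obstruction, and that it cannot happen on a thick support.

## III. Representing Quantizers by Their Loss Functions

Identify each optimal codebook $A$ with the restriction of $\ell_A$ to $S$. The proofs of 4 Theorem, 5 Theorem and 6 Lemma are postponed to Section V.

**3 Definition:** A codebook $A\in M$ is *extreme* if $\delta_A$ is the only probability measure $\mu$ on $M$ for which
$$\ell_A(x)=\int\ell_B(x)\,\mu(dB)\qquad\text{for all }x\in S. \tag{7}$$

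The next result does not assume thickness.

**4 Theorem:** *Suppose that (1) and (3) hold and that $S$ has at least $k$ points.*

*a) The conclusions of 1 Theorem c) hold for every open set $V$ that contains an extreme codebook.*

*b) Suppose also that distinct members of $M$ have distinct loss functions on $S$. Then $Z_n$ converges in distribution to a Gaussian process that almost surely has a unique minimizer over $M$. If $\nu$ is the law of that minimizer, then $A_n$ converges in distribution to $\nu$, and (4) holds almost surely. The support of $\nu$ is exactly the closure of the set of extreme codebooks.*

The geometry of nearest-neighbor quantization enters through the following fact.

**5 Theorem:** *If $S$ is thick, every optimal codebook is extreme.*

Thickness is usually easy to check.

**6 Lemma:** *The support $S$ is thick in each of these cases:*

*a) every nonempty relatively open subset of $S$ has Hausdorff dimension greater than $d-1$, as happens when $P$ has a density or $S$ is the closure of an open set;*

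*b) $d=1$ and $S$ has no isolated points.*

*Proof of 1 Theorem:* By 5 Theorem all members of $M$ are extreme. In particular their loss functions on $S$ are distinct, as one sees by taking a point mass for $\mu$ in (7). So 4 Theorem gives b) and c). Apply c) to a countable base of open sets, and use (2), to get a).

For the first half of d), (2) shows that $\max_{w_n\le m\le n}\operatorname{dist}(A_m,M)\to0$. Cover $M$ by finitely many open balls of radius $\epsilon$ centered in $M$. For any fixed $C$ the window $[w_n,n]$ eventually contains $[n/(\log n)^C,n]$, so by c) each ball is eventually visited in every window. Let $\epsilon$ tend to zero along a sequence.

For the second half, take a ball $V$ about one optimum whose closure omits another. The window is eventually contained in $[n/(\log n)^c,n]$. Hence, infinitely often, all the codebooks in the window lie in $V$. □

For independent sampling, $\nu$ is determined by $P$, and so it is invariant under every isometry that preserves $P$. If these isometries act transitively on $M$, then $\nu$ is the unique invariant probability on $M$. For independent samples, thick supports and transitive actions, this proves the convergence to an invariant measure that is asserted without proof in [20, Section IV].

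## IV. Further Results: The Role of the Hypotheses

Under ergodicity alone, any prescribed optimum can be avoided, provided there are at least two others. The next theorem applies, for instance, to 2-means for the standard normal distribution in the plane.

**7 Theorem:** *Suppose that (1) holds, $S$ is thick, and $M$ has at least three members. For each $A\in M$ there exist a neighborhood $V$ of $A$ and a stationary ergodic sequence with marginal $P$ such that, almost surely, $A_n\in V$ for only finitely many $n$.*

*Proof:* We first construct a bounded, stationary, ergodic sequence $\{Y_i\}$ in $\mathbb R^2$, with mean zero, whose partial sums $U_n=(u_n,v_n)$ almost surely satisfy
$$|U_n|\ge n^{9/10},\qquad |u_n|+v_n\ge\tfrac12|U_n|\qquad\text{for all large }n. \tag{8}$$
(For background on transient walks with stationary increments, see [22].)

Let $N_j=2^{j^3}$, choose a prime $t_j\in(2^jN_j,2^{j+1}N_j]$, and put $\beta_j=\lfloor2^{-j}t_j\rfloor/t_j\ge2^{-j-1}$. Let $y^{(j)}$ be a sequence of period $t_j$ that equals $\beta_j-1$ at $\beta_jt_j$ consecutive places of each period and equals $\beta_j$ elsewhere. Its sum over a period is zero. Give these sequences independent uniform phases. The periods are distinct primes, so the joint process is ergodic.

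Let $e_j$ be the unit vector at angle $-2^{-j}$, and let $e_j^\perp$ be its counterclockwise rotation through a right angle. Define
$$Y_i=\sum_{j\ge1}2^{-j}y^{(j)}_ie_j .$$
With probability at least $1-2^{1-j}$ we have $y_i^{(j)}=\beta_j$ for all $1\le i\le N_j$. Almost surely this holds for all large $j$.

Take $N_j<n\le N_{j+1}$ with $j$ large, and consider $U_n\cdot e_j^\perp$. Level $j$ contributes nothing. The levels below $j$ contribute at most $\sum_{l<j}2^{-l}t_l\le4N_{j-1}$ in absolute value. Each level above $j$ contributes a positive amount, and level $j+1$ contributes
$$n\,2^{-j-1}\beta_{j+1}\sin(2^{-j-1})\ge n2^{-3j-5}.$$
Hence $U_n\cdot e_j^\perp\ge n2^{-3j-6}\ge n^{9/10}$ for large $n$. Since $e_j^\perp\to(0,1)$, we also get $v_n\ge-o(|U_n|)$. This proves (8).

Now choose two other optima $B$ and $B'$. The functions $\ell_A-\ell_B$ and $\ell_A-\ell_{B'}$ have mean zero. They are linearly independent in $L^1(P)$, since otherwise one of the three loss functions would be a convex combination of the other two on $S$, contrary to 5 Theorem. So there is a bounded $h:\mathbb R^d\to\mathbb R^2$ with $Ph=0$ such that the continuous map $J(D)=P(h\ell_D)$ on $\mathcal K$ satisfies
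$$J(A)-J(B)=(1,1),\qquad J(A)-J(B')=(-1,1).$$
Choose $\epsilon>0$ with $\epsilon|Y_i\cdot h|\le1$. Given $\{Y_i\}$, let the $\xi_i$ be independent, with densities $1+\epsilon Y_i\cdot h$ relative to $P$. Each $\xi_i$ has distribution $P$. The sequence is stationary and ergodic, being a factor of the product of an ergodic sequence with an independent, identically distributed one.

We claim that
$$\|T_n-\epsilon\,U_n\cdot J\|=O(n^{2/3})\quad\text{almost surely}. \tag{9}$$
The term subtracted is the conditional mean of $T_n$ given $\{Y_i\}$. Since $PL^2<\infty$, the Borel–Cantelli lemma gives $\max_{i\le n}L(\xi_i)\le\sqrt n$ eventually. So $\ell_D$ may be replaced by $\ell_D1\{L\le\sqrt n\}$, which changes the conditional mean by at most $2nP(L1\{L>\sqrt n\})=o(\sqrt n)$. For fixed $D$, Bernstein's inequality bounds the conditional probability of a deviation greater than $n^{2/3}$ by $2\exp(-cn^{1/6})$. Sum this bound over an $n^{-1}$-net of $\mathcal K$, which has $O(n^{kd})$ members. By (5) the error between net points is $O(\sqrt n)$. The Borel–Cantelli lemma now gives (9).

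Let $V=\{D\in\mathcal K:|J(D)-J(A)|<1/4\}$. By (8) and (9), uniformly over $D\in V$,
$$T_n(D)-\min\{T_n(B),T_n(B')\}\ge\epsilon\left(|u_n|+v_n-\tfrac14|U_n|\right)-O(n^{2/3}).$$
The right side is eventually positive. By (6), $A_n\notin V$ from then on. □

The next example has independent observations, and its support is a smooth surface. It shows that thickness cannot be omitted and that, at least for $d=3$, dimension equal to $d-1$ does not suffice.

**8 Example:** Take $r=k=2$ and $d=3$. Let $P$ be the distribution of
$$\xi=R\left(\tfrac\pi2\cos\Theta,\ \tfrac\pi2\sin\Theta,\ \varepsilon\right),$$
where $R$, $\Theta$, $\varepsilon$ are independent and uniform on $[0.99,1.01]$, $[0,2\pi)$ and $\{\pm1\}$. We show that the codebook $A=\{\pm(0,0,1)\}$ is optimal, but under independent sampling is almost surely not a limit point of $\{A_n\}$.

Write a codebook as $D=\{m\pm tu\}$, with $|u|=1$ and $t\ge0$. Put $s=u\cdot m$, $w=(1+s^2)^{1/2}$ and $N(u,s)=\mathbb E|u\cdot\xi-s|$. Because $\mathbb E\xi=0$, we have $P\ell_D=|m|^2+t^2-2tN(u,s)$. Equivalently,
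$$P\ell_D+1=|m-su|^2+(t-w)^2+2t\,(w-N(u,s)). \tag{10}$$
The variable $u\cdot\xi$ is distributed as $R(\alpha Y+\beta\varepsilon)$, where $Y=\frac\pi2\cos\Theta$ and $\alpha^2+\beta^2=1$.

Let $\Gamma,\Gamma'$ be further independent centered normal variables with variance $\pi/2$, so that $\mathbb E|\Gamma|=\mathbb E|Y|=1$. The density of $|\Gamma|$ is decreasing. That of $|Y|$ increases on $[0,\pi/2)$ and then vanishes. Their difference has signs $+,-,+$, so $|Y|$ is dominated by $|\Gamma|$ in the convex order. By symmetry, $Y$ is dominated by $\Gamma$. Jensen's inequality shows that $\varepsilon$ is dominated by $\Gamma'$. As the density of $\Gamma$ is at most $1/\pi$,
$$N(u,s)\le\mathbb E|R\Gamma-s|\le\mathbb ER+\pi^{-1}s^2\,\mathbb ER^{-1}\le1+0.319\,s^2 .$$
For $0<s^2\le3.54$ this is less than $w$, because $0.638+(0.319)^2(3.54)<1$. For $s^2>3.54$ we have $N(u,s)=|s|<w$, because $|\xi|^2<3.54$. For $s=0$,
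$$N(u,0)\le\mathbb E|\alpha\Gamma+\beta\varepsilon|\le\mathbb E|\alpha\Gamma+\beta\Gamma'|=1 .$$
If $\alpha\beta\ne0$ the second inequality is strict, since $z\mapsto\mathbb E|\alpha\Gamma+z|$ is even and strictly convex. If $\alpha\beta=0$ then $N(u,0)=1$. By (10), $M$ consists of $A$ and the codebooks $B_\phi=\{\pm(\cos\phi,\sin\phi,0)\}$.

All codebooks in a small neighborhood $V$ of $A$ split $S$ according to the sign of the third coordinate. The sample means of the two parts are within $O((\log n/n)^{1/2})$ of the points of $A$, almost surely. Hence
$$\inf_{D\in V}n\,[W(D;P_n)-W(A;P_n)]\ge-O(\log n). \tag{11}$$
On the other hand,
$$\Delta_n(\phi):=n\,[W(B_\phi;P_n)-W(A;P_n)]=2\sum_{l\le n}R_l\left(1-\tfrac\pi2|\cos(\Theta_l-\phi)|\right)$$
has average zero over $\phi$. Its Fourier coefficients at frequencies 2 and 4 are fixed nonzero multiples of $\sum_{l\le n}R_le^{-2i\Theta_l}$ and $\sum_{l\le n}R_le^{-4i\Theta_l}$.

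This pair of sums is a random walk in $\mathbb R^4$ whose steps have nonsingular covariance. Such a walk lies in a unit ball at time $n$ with probability $O(n^{-2})$, uniformly over balls [10]. Its norm is therefore at most $n^{1/5}$ with probability $O(n^{-6/5})$, which is summable. For a function with average zero, $-\min\Delta_n$ is at least half the average of $|\Delta_n|$, and hence at least half the modulus of each Fourier coefficient. Thus $\min_\phi\Delta_n(\phi)\le-cn^{1/5}$ eventually, almost surely. Comparison with (11) shows that $A_n\notin V$ for all large $n$. □

## V. Proofs of the Results of Section III

*Proof of 5 Theorem:* Suppose (7) holds, and fix $a\in A$. The open cell of $a$ is the set of points strictly closer to $a$ than to every other point of $A$. It meets $S$, for otherwise deleting $a$ would leave an optimal codebook with $k-1$ points. So it contains a surrounded point $x$.

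For $B\in M$ let $b(B)$ be the point of $B$ nearest to $x$, with ties broken lexicographically. The function
$$F(y)=\int|y-b(B)|^r\mu(dB)-|y-a|^r$$
is continuously differentiable. For $y\in S$ near $x$,
$$F(y)\ge\int\ell_B(y)\,\mu(dB)-\ell_A(y)=0,$$
with equality at $y=x$. If $\nabla F(x)$ were not zero, the definition of a surrounded point, with $e$ in the direction of $-\nabla F(x)$, would give points of $S$ arbitrarily near $x$ at which $F<0$. Therefore $\nabla F(x)=0$.

Put $z(b)=|x-b|^{r-2}(x-b)$, with $z(x)=0$. This map is one-to-one. The equations $\nabla F(x)=0$ and $F(x)=0$ read
$$\int z(b(B))\,\mu(dB)=z(a),\qquad\int|z(b(B))|^{r/(r-1)}\mu(dB)=|z(a)|^{r/(r-1)} .$$
So equality holds in Jensen's inequality for the strictly convex function $|z|^{r/(r-1)}$. It follows that $b(B)=a$ for $\mu$-almost every $B$.

This applies to each of the $k$ points of $A$. Hence $\mu$-almost every $B$ contains $A$, and so equals $A$. □

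The next argument is a form of the classical contingent theorem of Kolmogorov, Verchenko and Roger.

*Proof of 6 Lemma:* Fix a countable dense set of unit vectors. If $x\in S$ is not surrounded, there are a vector $e$ in this set and an integer $m$ such that $e\cdot(y-x)\le\frac12|y-x|$ for all $y\in S$ with $|y-x|<1/m$. Two such points $x,y$ with the same $(e,m)$, at distance less than $1/m$, satisfy $|e\cdot(y-x)|\le\frac12|y-x|$.

The points that are not surrounded therefore fall into countably many sets, on each of which projection onto some hyperplane is bi-Lipschitz. Together they have dimension at most $d-1$, and they are countable if $d=1$. In neither case a) nor case b) can they fill a nonempty relatively open subset of $S$. □

For $f\in L^2(P)$ write
$$\sigma^2(f)=\sum_{j\in\mathbb Z}\operatorname{Cov}(f(\xi_0),f(\xi_j)).$$
We use two published results. In both, $Pf=0$, and (3) implies the stated condition on $\rho$.

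* Ibragimov's central limit theorem [13]: if $\sum_i\rho(2^i)<\infty$, then $n^{-1/2}\sum_{i\le n}f(\xi_i)$ has a centered, possibly degenerate, normal limit whose variance is the limit of the variances. Under (3) that variance is $\sigma^2(f)$.
* Shao's inequality [24]: if $q\ge2$ and $\sum_i\rho(2^i)^{2/q}<\infty$, then, with $C$ depending only on $q$ and $\rho$,
$$\mathbb E\max_{m\le n}\Big|\sum_{i\le m}f(\xi_i)\Big|^q\le C\left[n^{q/2}(Pf^2)^{q/2}+nP|f|^q\right]. \tag{12}$$

The next two lemmas are of a standard kind. Positivity results like the first go back to Ibragimov and Rozanov; see [6].

**9 Lemma:** *Under (3), if $Pf=0$ and $\sigma^2(f)=0$, then $f=0$ $P$-almost everywhere.*

*Proof:* Let $c_j=\operatorname{Cov}(f(\xi_0),f(\xi_j))$, so that $\sum|jc_j|<\infty$. With $\omega_i=(1-|i|/n)^+$,
$$\operatorname{Var}\sum_i\omega_if(\xi_i)=\sigma^2(f)\sum_i\omega_i^2-\frac12\sum_jc_j\sum_i(\omega_i-\omega_{i+j})^2 .$$
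The last inner sum is at most $2|j|\min(1,|j|/n)$. By dominated convergence the variance tends to zero as $n\to\infty$.

If the sum is cut at any index into two parts $U$ and $U'$, then
$$\operatorname{Var}(U+U')\ge(1-\rho(1))(\operatorname{Var}U+\operatorname{Var}U').$$
So the sums over $i\ge0$ and over $i\ge1$ both tend to zero in $L^2$. Their difference is $f(\xi_0)$. □

**10 Lemma:** *Under (1) and (3):*

*a) $\sup_nn^{-1/2}\,\mathbb E\max_{m\le n}\|T_m\|<\infty$;*

*b) $Z_n$ converges in distribution in $C(\mathcal K)$ to a centered Gaussian process $G$;*

*c) almost surely, $(\log N)^{-1}\sum_{n\le N}n^{-1}\delta_{Z_n}$ converges weakly to the law of $G$.*

*Proof:* Index codebooks by $k$-tuples $\mathbf a$ of points in the cube. This identifies $C(\mathcal K)$ with a closed subspace of the continuous functions on a cube in $\mathbb R^{kd}$.

For fixed $n$, split $T_m=T_m'+T_m''$ by multiplying $\ell_A$ by the indicators of $\{L\le\sqrt n\}$ and $\{L>\sqrt n\}$ and centering each part. Then
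$$n^{-1/2}\,\mathbb E\max_{m\le n}\|T''_m\|\le2P(L^21\{L>\sqrt n\})\to0 .$$
Take $q>\max(kd,2)$. Since $nP(L^q1\{L\le\sqrt n\})\le n^{q/2}PL^2$, inequalities (5) and (12) give
$$n^{-q/2}\,\mathbb E\max_{m\le n}|T'_m(\mathbf a)-T'_m(\mathbf b)|^q\le C|\mathbf a-\mathbf b|^q .$$
They also give a uniform bound for the corresponding moment at a single $\mathbf a$.

Apply Kolmogorov's continuity criterion to $\mathbf a\mapsto n^{-1/2}(T_m'(\mathbf a))_{m\le n}$, a process with values in $\mathbb R^n$ under the maximum norm. The constants in that criterion do not depend on the normed space. So, for a small positive exponent, the Hölder norm of the process has expectation bounded uniformly in $n$. This proves a) and the tightness of $\{Z_n\}$. Ibragimov's theorem, applied to linear combinations of the $\ell_A$, completes b).

For c) we follow the method of Lacey and Philipp [16]. Let $\psi$ be bounded and Lipschitz on $C(\mathcal K)$. For $n>2m$, replace $Z_n$ by $n^{-1/2}(T_n-T_{2m})$ and use a) to get
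$$|\operatorname{Cov}(\psi(Z_m),\psi(Z_n))|\le C\big(\rho(m)+\sqrt{m/n}\,\big).$$
For $m\le n\le2m$ the covariances are bounded. It follows that $\sum_{n\le N}\psi(Z_n)/n$ has variance $O(\log N)$.

By b), Chebyshev's inequality and the Borel–Cantelli lemma, the logarithmic averages of $\psi(Z_n)$ converge almost surely to $\mathbb E\psi(G)$ along $N=\lfloor e^{j^2}\rfloor$. Boundedness of $\psi$ fills the gaps. A countable convergence-determining family of functions $\psi$ gives c). □

Extremality is converted into positive probability by a separation argument.

**11 Lemma:** *Assume (1) and (3). Let $V$ be an open set that contains an extreme codebook $A$, with $M\setminus V$ nonempty. There is an $\eta>0$ such that the functional*
$$g(f)=\min_{B\in M_\eta\setminus V}f(B)-f(A)$$
*satisfies $\mathbb P\{g(G)>0\}>0$. Moreover, almost surely, for all large $n$,*
$$g(T_n)>0\quad\text{implies}\quad A_n\in V. \tag{13}$$

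*Proof:* The process $\{G(B)-G(A):B\in M\setminus V\}$ is a centered Gaussian element of $C(M\setminus V)$. The support of its law is therefore a closed linear subspace $E$ [5, Section 3.6].

Suppose $E$ misses the open convex cone of strictly positive functions. By the Hahn–Banach and Riesz theorems, some probability measure $\mu$ on $M\setminus V$ annihilates $E$. Then $\int G\,d\mu-G(A)=0$ almost surely.

Put $f=\int\ell_B\,\mu(dB)-\ell_A$. All the codebooks involved are optimal, so $Pf=0$, and
$$n^{-1/2}\sum_{i\le n}f(\xi_i)=\int Z_n\,d\mu-Z_n(A).$$
The right side tends to zero in distribution, so $\sigma^2(f)=0$. By 9 Lemma and continuity, $f$ vanishes on $S$. This contradicts the extremality of $A$.

Thus $\min_{M\setminus V}G>G(A)$ with positive probability. By compactness, $\min_{M_\eta\setminus V}G$ increases to $\min_{M\setminus V}G$ as $\eta\downarrow0$. The first assertion follows.

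If $g(T_n)>0$, then (6) shows that no member of $M_\eta\setminus V$ is empirically optimal. Together with (2) this gives (13). □

*Proof of 4 Theorem b):* By 9 Lemma, $G(A)-G(B)$ has positive variance for distinct $A,B\in M$. A continuous Gaussian process with this property, indexed by a compact metric space, almost surely has a unique minimizer [15, Lemma 2.6]. Let $\nu$ be the law of the minimizer of $G$ over $M$.

For an open set $V$, define
$$O_\eta=\Big\{f\in C(\mathcal K):\min_Mf<\min_{M_\eta\setminus V}f\Big\},$$
where an empty minimum is $+\infty$. These sets are open, and $\mathbb P\{G\in O_\eta\}\uparrow\nu(V)$ as $\eta\downarrow0$. By (6), if $A_n\in M_\eta$ and $Z_n\in O_\eta$, then $A_n\in V$.

So (2) and 10 Lemma b) give $\liminf\mathbb P\{A_n\in V\}\ge\nu(V)$. On the single event of probability one where (2) and 10 Lemma c) hold, they also give
$$\liminf_{N\to\infty}\frac1{\log N}\sum_{n\le N}\frac1n1\{A_n\in V\}\ge\nu(V)\qquad\text{for every open }V.$$
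Both kinds of convergence follow from the portmanteau theorem.

By 11 Lemma, every extreme codebook lies in the support of $\nu$. For the converse, consider the functions $f\in C(\mathcal K)$ such that $f(A)=\int f\,d\mu$ for every pair $(A,\mu)$ satisfying (7) with $A\in M$. They form a closed subspace. It almost surely contains each $X_i$, and hence almost surely contains $G$. If such a function has a unique minimizer $A$ over $M$, then (7) forces $\mu=\delta_A$. So the minimizer of $G$ is almost surely extreme. □

The last proof uses a drift argument of Foster–Lyapunov type [18] for the returns, and a long-run argument in the manner of Erdős and Rényi [9] for the sojourns. Dependence is handled by Bernstein's method of separated blocks; see [17].

*Proof of 4 Theorem a):* If $M\subset V$ the assertions follow from (2). Otherwise take $g$ from 11 Lemma. It is continuous, positively homogeneous and superadditive, and $|g(f)|\le2\|f\|$. Choose $a>0$ and $0<p\le1/4$ with $\mathbb P\{g(G)>a\}>2p$.

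*Blocks.* Let $\lambda>1$; it will take different values in the two halves of the proof. Put
$$\theta=\lambda^{-1/2},\qquad n_t=\lfloor\lambda^t\rfloor,\qquad s_t=((\lambda-1)\lambda^t)^{1/2}.$$
For $t$ at least some large $t_0$, divide the integers in $(n_t,n_{t+1}]$ into a *gap*, consisting of the first $\lfloor n_t^{1/4}\rfloor$ of them, and a *core*, consisting of the rest. The length of the core is asymptotic to $s_t^2$.

Let $s_tY_t$ be the sum of the $X_i$ over the core, and let $I_t=1\{g(Y_t)>a\}$. Let $R_t$ be the least integer such that the sum of the $X_i$ over every initial segment of the core has norm at most $s_tR_t$. By stationarity and 10 Lemma, if $t_0$ is large enough then
$$\mathbb P\{I_t=1\}\ge2p,\qquad\mathbb ER_t\le C_0\qquad(t\ge t_0), \tag{14}$$
where $C_0$ does not depend on $\lambda$.

Define $H_t=\sum_{t_0\le i<t}\theta^{t-i}R_i$, so that $H_{t+1}=\theta(H_t+R_t)$. By (14) and the Borel–Cantelli lemma, almost surely
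$$R_t\le t^2\quad\text{and}\quad H_t\le t^3\qquad\text{for all large }t. \tag{15}$$

The sum of $\|X_i\|$ over gap $t$ has expectation $O(\lambda^{t/4})$, so it is almost surely $O(\lambda^{t/3})$. The gaps up to the $t$th, together with the indices $i\le n_{t_0}$, therefore contribute $o(s_t)$ to any partial sum.

Finally, suppose that the event $E_t$ is determined by core $t$, for $t$ in a finite set of indices not less than $j$. Repeated use of the definition of $\rho$ gives
$$\Big|\mathbb P\bigcap_tE_t-\prod_t\mathbb PE_t\Big|\le\sum_{t\ge j}\rho(\lfloor n_t^{1/4}\rfloor)=O(\lambda^{-j/4}). \tag{16}$$
The same bound applies to the covariance of two events determined by disjoint strings of consecutive cores with indices at least $j$.

*Returns.* Put $\kappa=4/a$. Choose $\lambda$ so large that $\theta\le1/4$ and $\kappa\theta C_0\le p$. Call $t$ a *success* if $I_t=1$ and $\kappa H_t\le1$. At a success,
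$$g(T_{n_{t+1}})/s_t\ge g(Y_t)-2H_t-o(1)\ge a/2-o(1).$$
So by (13), $A_{n_{t+1}}\in V$ at every sufficiently late success.

Fix a large $j$, and let $J=\lceil K\log j\rceil$. Define $\bar H_j=j^3$ and $\bar H_{t+1}=\theta(\bar H_t+R_t)$ for $t\ge j$. Let $\chi_t$ indicate that there is no $i\in[j,t)$ with $I_i=1$ and $\kappa\bar H_i\le1$.

Suppose first that the pairs $(I_t,R_t)$ are independent, with their actual marginal laws. Condition on the pairs before $t$, suppose $\chi_t=1$, and write $x=\kappa\bar H_t$. By (14), the conditional expectation of $\chi_{t+1}(1+\kappa\bar H_{t+1})$ is at most
$$1-p+x/4\quad\text{if }x\le1,\qquad\qquad1+p+x/4\quad\text{if }x>1 .$$
Both bounds are at most $(1-p)(1+x)$. Hence
$$\mathbb P\{\chi_{j+J}=1\}\le(1-p)^J(1+\kappa j^3),$$
which is $O(j^{-2})$ if $K$ is large enough.

Now return to the actual sequence. The event
$$\{\chi_{j+J}=1\}\cap\{R_t\le4j^2\text{ for }j\le t<j+J\}$$
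is a union of at most $(8j^2+2)^J=\exp O(\log^2j)$ events, each of which specifies the values of all $J$ pairs. By (16), its probability is at most
$$O(j^{-2})+\lambda^{-j/4}\exp O(\log^2j),$$
which is summable in $j$.

By (15), for all large $j$ the restriction on the $R_t$ holds, and $H_t\le\bar H_t$ for $t\ge j$. So almost surely $[j,j+J)$ contains a success for every large $j$. Given a large $n$, take the largest $j$ with $n_{j+J}\le n$. Then $j$ is of order $\log n$, and $n/n_j=O(j^{K\log\lambda})$. This proves the first assertion, for any $C>K\log\lambda$.

*Sojourns.* Put $b=C_0/p$, and call core $t$ *good* if $I_t=1$ and $R_t\le b$. By (14) each core is good with probability at least $p$. This time choose $\lambda$ so near to 1 that
$$a\theta/(1-\theta)>2b. \tag{17}$$
Then choose positive constants $K$, $b'>C_0$ and $\gamma$, in that order, such that
$$\theta^K\le e^{-4},\qquad(1-C_0/b')^K\ge e^{-1/4},\qquad p^{2\gamma}\ge e^{-1/4}.$$
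Put $J_1=\lceil K\log j\rceil$ and $J_2=\lceil\gamma\log j\rceil$. Call a string of $J_1+2J_2$ consecutive cores *favorable* if $R_t\le b'$ for the first $J_1$ of them and the remaining $2J_2$ are good.

By (14) and (16), a string with indices in $[j,2j]$ is favorable with probability at least a constant multiple of $j^{-1/2}$, when $j$ is large. This range contains on the order of $j/\log j$ disjoint strings, and the covariances between their indicators are exponentially small in $j$. By Chebyshev's inequality, the probability that at least one is favorable tends to one. So almost surely there is a favorable string in $[j,2j]$ for infinitely many $j$.

Consider such a string, with $j$ large, and let $v$ be the index at which its run of $2J_2$ good cores begins. By (15),
$$H_v\le\theta^{J_1}(2j)^3+b'/(1-\theta)=O(1).$$
For $v+J_2\le t<v+2J_2$ and $n_t<m\le n_{t+1}$, superadditivity gives
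$$g(T_m)/s_t\ \ge\ a\sum_{i=1}^{J_2}\theta^i-2b-2\theta^{J_2}H_v-o(1).$$
By (17) the right side is positive for large $j$. So by (13), $A_m\in V$ for every $m$ in $(n_{v+J_2},n]$, where $n=n_{v+2J_2}$. The ratio of these endpoints is asymptotic to $\lambda^{J_2}\ge j^{\gamma\log\lambda}$, and $\log n$ is of order $j$. This proves the second assertion, for any positive $c<\gamma\log\lambda$. □
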